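\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\title{Testing Vaccine Effects in the Naturally Infected under an Exclusion Restriction:\\
The Rare-Infection Power Envelope and Sharp Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaccine effects on post-infection outcomes are hard to detect because few trial participants would be infected even without vaccine. Recent work on this \emph{Naturally Infected} stratum found that an analysis under an exclusion restriction had essentially the power of a marginal comparison, and concluded that principal ignorability will likely be needed. We determine how much power is available to tests whose level does not depend on that assumption. We consider 1:1 randomized trials with no interference, monotonicity, and no vaccine effect in individuals who would escape infection under placebo. When the attack rate $\rho$ vanishes and $n\rho^2$ has a finite positive limit, we derive the power envelope for one-sided hypotheses about bounded effect measures, including the mean effect, the fraction who benefit, and the sharp null. One test attains the envelope without smoothness conditions. It is asymptotically most powerful at each fixed detectable alternative where principal ignorability happens to hold, and maximin over $L^2$ departures from it. Its efficiency relative to the test based on the efficient influence function can be arbitrarily large. We then test the sharp null for an outcome with $k$ categories, without covariates, against principally ignorable alternatives with a small effect $\varepsilon$ in total variation. For fixed partial vaccine efficacy, the minimax sample size is of order
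$(\rho\varepsilon)^{-2}+k^{1/2}\rho^{-3/2}\varepsilon^{-2}+k^{2/3}\rho^{-1}\varepsilon^{-4/3}$,
and an exact randomization test achieves it. Infection data reduce the sample size by an unbounded factor as $k$ and $1/\rho$ grow. Once $k\ge\rho^{-3}\varepsilon^{-4}$, assuming principal ignorability saves at most a further constant factor.
\end{abstract}

\section{Introduction}

Much of the value of a vaccine may lie in what happens after infection. Preventing an enteric infection, for example, may also prevent a course of antibiotics or a period of poor growth. These outcomes occur for many other reasons, and only a small fraction of trial participants would acquire the target infection. A comparison of whole trial arms therefore dilutes the benefit.

\citet{codi2026} proposed to study effects in the \emph{Naturally Infected}, the participants who would be infected under placebo. They identified the mean effect in this stratum in two ways. An exclusion restriction says that the vaccine does nothing to the outcomes of the other participants, and is often plausible. Partial principal ignorability says that participants whose infection was prevented resemble those who would not have been infected anyway, and is harder to defend. In their simulations both assumptions were true. Even so, the efficient estimator under the exclusion restriction gave essentially the same power as the marginal comparison. They concluded that principal ignorability will likely be needed in practice.

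This leaves open what can be achieved by an investigator who suspects that principal ignorability is close to true but will not stake the level of a test on it. Here we answer that question. The answer rests on a difference of scale. With $n$ participants and attack rate $\rho$, the infected cases describe the Naturally Infected to precision $(n\rho)^{-1/2}$, whereas the randomized comparison does so to precision $(n\rho^2)^{-1/2}$. When infection is rare, a negligible part of the trial suffices to learn what the effect would look like under principal ignorability. The rest of the trial can then test for that particular effect using randomization.

Our first result is that this strategy is optimal when $\rho\to0$ and $n\rho^2$ has a finite positive limit (Theorems \ref{thm:envelope} and \ref{thm:attain}). The largest attainable power is set by one number: the distance from the outcome law that principal ignorability predicts to the nearest law compatible with the null hypothesis. A single test attains this power whenever the distance is positive and the prediction is correct, and it is maximin when the prediction is wrong by a bounded amount. The result covers general outcomes and covariates. It also gives a necessary and sufficient condition for the test based on the efficient influence function to be optimal.

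Our second result is nonasymptotic and accounts for the cost of learning the form of the effect (Theorem \ref{thm:size}). For the sharp null hypothesis and a categorical outcome without covariates, we find the minimax sample sizes of three analyses against principally ignorable alternatives. They are the marginal analysis, the analysis that uses infection status under the exclusion restriction, and the analysis that assumes principal ignorability. The first two have the same order for binary outcomes. The last two have the same order for sufficiently rich outcomes.

Supplement \ref{sec:related} compares these results with earlier work and credits the techniques that we borrow. Proofs are in Supplement \ref{sec:proofs}.

\section{Background}

Each participant has baseline covariates $X$, vaccine assignment $Z$, infection indicator $S$, and post-infection outcome $Y$. The covariates and the outcome take values in compact metric spaces $\mathcal X$ and $\mathcal Y$, so either may be discrete, continuous, or a vector. We write $S(z)$ and $Y(z)$ for potential outcomes, $V=(X,Y)$, $V(z)=(X,Y(z))$, and $\mathcal V=\mathcal X\times\mathcal Y$. We take $P\{S(0)=1\}>0$ throughout.

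\begin{assump}\label{as:design}
\emph{Design.} There is no interference, and the $n$ participants are independent and identically distributed. The assignment $Z$ is Bernoulli$(1/2)$ and independent of $\{X,S(0),S(1),Y(0),Y(1)\}$. We observe $(X,Z,S,Y)$ with $S=S(Z)$ and $Y=Y(Z)$.
\end{assump}

\begin{assump}\label{as:mono}
\emph{Monotonicity.} $S(1)\le S(0)$.
\end{assump}

Participants are then \emph{Immune} if $S(0)=0$, \emph{Protected} if $S(0)=1$ and $S(1)=0$, and \emph{Doomed} if $S(1)=1$ \citep{hudgens2006}. The Protected and the Doomed make up the Naturally Infected.

\begin{assump}\label{as:er}
\emph{Exclusion restriction.} $Y(1)=Y(0)$ whenever $S(0)=0$.
\end{assump}

Assumption \ref{as:er} is stronger than the restriction on means used by \citet{codi2026}. It expresses the mechanism they offer for that restriction, in which the vaccine acts only by preventing or attenuating infection. We also use the distributional form of their other assumption.

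\begin{assump}\label{as:pi}
\emph{Partial principal ignorability.} $Y(1)\perp S(0)\mid S(1)=0,X$.
\end{assump}

Assumption \ref{as:pi} describes alternatives at which we seek power. It is imposed on the null hypothesis only for one benchmark in Section \ref{sec:size}.

\subsection{Hypotheses about post-infection outcomes}

Let $c$ be a bounded, lower semicontinuous function on $\mathcal Y\times\mathcal Y$, and define
\[
\theta=\E[\,c\{Y(0),Y(1)\}\mid S(0)=1\,].
\]
For a given $\theta_0$, the null hypothesis $H_0$ consists of all laws satisfying Assumptions \ref{as:design}--\ref{as:er} with $\theta\le\theta_0$. For a bounded adverse outcome, $c(y,y')=y-y'$ gives the additive Naturally Infected effect, signed so that benefit is positive. The choice $c(y,y')=I(y>y')$ gives the fraction of the Naturally Infected who benefit. The choice $c(y,y')=I(y\ne y')$ with $\theta_0=0$ gives the \emph{sharp null} hypothesis that the vaccine changes nobody's outcome, although it may prevent infection.

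Fix $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We call a sequence of tests $\phi_n$ \emph{valid} if $\limsup_n\sup_{P\in H_0}\E_P\phi_n\le\alpha$.

\section{The power envelope when infection is rare}

\subsection{A model for rare infection}

We let the attack rate vanish while the composition of the strata stays fixed. A \emph{profile} consists of three measures $(F,G,D)$ on $\mathcal V$.
\begin{itemize}
\item $F$ is a probability measure with covariate marginal $F_X$. Its conditional law of $Y$ given $X$ is that of the Immune.
\item $G$ is the law of $V(0)$ in the Naturally Infected. Its covariate marginal is $rF_X$, for a function $r$ bounded by some $\bar r<\infty$.
\item $D$ is the law of $V(1)$ in the Doomed, multiplied by their share of the Naturally Infected. Its covariate marginal is $r_1F_X$, where $0\le r_1\le r$.
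\end{itemize}
Put $\delta=r-r_1$, and let $\|\cdot\|$ be the norm of $L^2(F)$. We call $h\in L^2(F)$ \emph{admissible} if $h\ge0$ and $\E_F(h\mid X)=\delta(X)$. The measure $hF$ plays for the Protected the role that $D$ plays for the Doomed. For an attack rate $\rho\le1/(2\bar r)$, the observed data then have the law $P_{\rho,h}$ in Table \ref{tab:law}. Principal ignorability is the case $h=\delta$. We place no smoothness conditions on the profile, and $G$ and $D$ need not have densities with respect to $F$.

\begin{table}[ht]
\centering
\caption{The measures $P_{\rho,h}(S=s,V\in\cdot\mid Z=z)$.}
\begin{tabular}{lcc}
\toprule
 & Infected & Uninfected\\
\midrule
Placebo & $\rho G$ & $(1-\rho r)F$\\
Vaccine & $\rho D$ & $(1-\rho r+\rho h)F$\\
\bottomrule
\end{tabular}
\label{tab:law}
\end{table}

We consider attack rates $\rho=\rho_n$ with
\begin{equation}\label{eq:regime}
n\rho^2\to\lambda\in(0,\infty),
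\end{equation}
and write $\E_{n,h}$ for expectation in a trial of size $n$ from $P_{\rho_n,h}$. This is the scale on which a comparison of arm means has power strictly between $\alpha$ and one against a fixed mean effect.

\subsection{An upper bound on power}

Let $\mathcal H_0$ be the set of admissible $h$ that are compatible with the null hypothesis. That is, $h\in\mathcal H_0$ if $G$ and $D+hF$ have a coupling $\pi$ that is concentrated on $\{x=x'\}$ and satisfies $\int c(y,y')\,d\pi\le\theta_0$. Define
\[
\kappa=\inf_{h\in\mathcal H_0}\|h-\delta\|,\qquad
\mathcal B_\gamma=\{h\text{ admissible}:\|h-\delta\|\le\gamma\},
\]
with $\kappa=\infty$ if $\mathcal H_0$ is empty. Thus $\kappa$ is the smallest violation of principal ignorability that could explain away the apparent effect. The set $\mathcal B_\gamma$ contains the violations of size at most $\gamma$, and $\mathcal B_0=\{\delta\}$.

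\begin{thm}\label{thm:envelope}
Fix a profile with $\kappa<\infty$ and suppose that \eqref{eq:regime} holds. For each $\gamma\in[0,\kappa]$ there is an $h\in\mathcal B_\gamma$ such that every valid sequence of tests $\phi_n'$ satisfies
\[
\limsup_n\E_{n,h}\,\phi_n'\le\Phi\{\tfrac12\lambda^{1/2}(\kappa-\gamma)-z_\alpha\}.
\]
\end{thm}

The bound applies even to tests designed with knowledge of the profile. If $\kappa=0$, no valid test has limiting power above $\alpha$ at $h=\delta$.

\section{A test that attains the envelope}

\subsection{Construction}

A \emph{certificate} is a triple $A=(a,b_0,b_1)$ of continuous functions on $\mathcal V$ such that
\begin{equation}\label{eq:cert}
a(x,y)-b_s(x,y')\le c(y,y')-\theta_0\qquad\text{for all }x,y,y'\text{ and }s=0,1.
\end{equation}
Each certificate gives an observable score
\[
\zeta_A=(1-Z)S\,a(V)-ZS\,b_1(V)+(1-2Z)(1-S)\,b_0(V).
\]
Under Assumptions \ref{as:design}--\ref{as:er} the contributions of the Immune cancel between arms, so
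\begin{equation}\label{eq:mean}
\E\zeta_A=\tfrac12\E\big(S(0)[a\{V(0)\}-b_{S(1)}\{V(1)\}]\big)\le\tfrac12P\{S(0)=1\}(\theta-\theta_0).
\end{equation}
Every certificate therefore has $\E\zeta_A\le0$ under $H_0$. We use principal ignorability only to choose among them.

Fix a sequence $A_1,A_2,\dots$ that is dense among the certificates in the supremum norm. Fix nested Borel partitions $\mathcal P_j$ of $\mathcal X$, with at most $j$ cells each, that together generate the Borel sets. Let $\ell=\log n$, and let $\mathcal A_n$ contain those $A_j$ with $j\le\ell$ whose components are bounded in absolute value by $\ell$. If $\mathcal A_n$ is empty, we do not reject.

The first $n_1=\lceil n^{3/4}\rceil$ participants form a pilot sample. Write $\hat P_z f=(2/n_1)\sum_{i\le n_1}I(Z_i=z)f(S_i,V_i)$. For a cell $B\in\mathcal P_{\lfloor\ell\rfloor}$, let $I_B=I(X\in B)$. Let $\hat\beta_B$ be the average of $b_0(V)$ over the uninfected placebo recipients of the pilot with $X\in B$, or zero if there are none. Define
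\begin{align*}
\hat m(A)&=\hat P_0(Sa)-\hat P_1(Sb_1)-\sum_B\{\hat P_0(SI_B)-\hat P_1(SI_B)\}\hat\beta_B,\\
\hat s(A)^2&=\hat P_0\{(1-S)b_0^2\}+\ell^{-2}.
\end{align*}
Here $\hat m(A)$ estimates $2\E\zeta_A$ under principal ignorability. Let $\hat A$ be the first maximizer of $\hat m/\hat s$ in $\mathcal A_n$. Let $\bar\zeta$ and $\overline{\zeta^2}$ be the averages of $\zeta_{\hat A}$ and its square over the other $n_2=n-n_1$ participants. The test $\phi_n$ rejects when
\[
n_2^{1/2}\,\bar\zeta>z_\alpha\big(\overline{\zeta^2}+\ell^{-2}\big)^{1/2}.
\]
It does not depend on the profile, $\rho$, $\lambda$, or $\gamma$.

\begin{thm}\label{thm:attain}
\emph{(a)} The test is valid, with $\sup_{P\in H_0}\E_P\phi_n\le\alpha+O(n^{-1/2}\log^3n)$.

\emph{(b)} For every profile with $0<\kappa\le\infty$, every sequence satisfying \eqref{eq:regime}, and every $\gamma\in[0,\kappa)$,
\[
\liminf_n\inf_{h\in\mathcal B_\gamma}\E_{n,h}\,\phi_n\ge\Phi\{\tfrac12\lambda^{1/2}(\kappa-\gamma)-z_\alpha\},
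\]
where the right side is one if $\kappa=\infty$.
\end{thm}

Take $\gamma=0$ in Theorems \ref{thm:envelope} and \ref{thm:attain}. At every principally ignorable alternative that some valid test can detect, $\phi_n$ is asymptotically most powerful among valid tests. For $0<\gamma<\kappa$, the same test maximizes the worst-case limiting power over $\mathcal B_\gamma$. Part (a) holds for all attack rates and under arbitrary confounding between infection and outcome.

\subsection{Comparing power with existing tests}

Consider the additive effect. Let $\mu(X)=\E_F(Y\mid X)$ and $\sigma=\|Y-\mu(X)\|$, and suppose $\sigma>0$. Multiplied by $\rho/2$, the efficient influence function for $\theta$ under the exclusion restriction \citep[Theorems 6 and 7]{codi2026} equals $(1-2Z)\{Y-\mu(X)\}$ up to a term of root mean square $O(\rho^{1/2})$. The corresponding \emph{efficient score test}, with $\mu$ known, rejects for large values of the studentized average of
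\[
(1-2Z)\{Y-\mu(X)\}-\theta_0(1-Z)S .
\]
At $\theta_0=0$ this is the covariate-adjusted marginal test.

\begin{corollary}\label{cor:wald}
Let $\mathcal Y\subset\mathbb R$ and $c(y,y')=y-y'$. Suppose that $h=\delta$, $\theta>\theta_0$, and \eqref{eq:regime} holds. The efficient score test has limiting power $\Phi\{\tfrac12\lambda^{1/2}(\theta-\theta_0)/\sigma-z_\alpha\}$. Moreover $\kappa\ge(\theta-\theta_0)/\sigma$, with equality if and only if
\begin{equation}\label{eq:tilt}
\delta(x)+\frac{\theta-\theta_0}{\sigma^2}\{y-\mu(x)\}\ge0\qquad F\text{-almost everywhere}.
\end{equation}
If \eqref{eq:tilt} fails, $\phi_n$ has strictly greater limiting power.
\end{corollary}

For a binary outcome without covariates, \eqref{eq:tilt} holds whenever $\mathcal H_0$ is nonempty. The marginal test is then optimal for $\theta_0=0$, in line with the finding of \citet{codi2026}. The ratio $\kappa^2\sigma^2/(\theta-\theta_0)^2$ is the asymptotic factor by which the efficient score test needs more participants than $\phi_n$, and it can be arbitrarily large. In both examples below $D=(1-v)G$, where $v\in(0,1)$ is the vaccine efficacy.

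\emph{Heterogeneous risk.} Let $Y$ be binary with $\mu\equiv1/2$, let $Y=1$ in every infected participant, and take $\theta_0=0$. Then $\theta=v/2$, and $\mathcal H_0$ contains only $h(x,y)=2vr(x)y$. Hence $\kappa^2=v^2\E_F(r^2)$, whereas $\theta^2/\sigma^2=v^2$. The factor is one plus the squared coefficient of variation of infection risk.

\emph{A continuous outcome.} Consider the sharp null without covariates. If $G-D$ is a nonnegative measure with a density in $L^2(F)$, that density is the only element of $\mathcal H_0$. Otherwise $\kappa=\infty$. For $F=N(0,1)$ and $G=N(\tau,1)$ on $\mathcal Y=[-\infty,\infty]$, we get $\kappa^2=v^2(e^{\tau^2}-1)$. The corresponding quantity for the difference in means is $v^2\tau^2$. At $\tau=2$ their ratio exceeds 13.

The adaptation in Theorem \ref{thm:attain} cannot be achieved without the infection data.

\begin{proposition}\label{prop:blind}
Consider the sharp null with $\mathcal Y=[0,1]$ and no covariates, and suppose that \eqref{eq:regime} holds. Let $\phi_n'$ be any valid sequence of tests that uses only $(Z,Y)$. For every $\eta>0$ there is a profile with $\kappa=1/2$ at which $\liminf_n\E_{n,\delta}\,\phi_n'\le\alpha+\eta$.
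\end{proposition}

At such a profile $\phi_n$ has limiting power $\Phi(\lambda^{1/2}/4-z_\alpha)$, which is close to one for large $\lambda$.

\section{Sample size for categorical outcomes}\label{sec:size}

Theorem \ref{thm:attain} holds one profile at a time. We now ask how large a trial must be to have power against a whole class of effects. Suppose there are no covariates and $Y\in\{1,\dots,k\}$. The categories might be the joint patterns of several sequelae. Fix the vaccine efficacy $v\in(0,1)$, and consider laws satisfying Assumptions \ref{as:design}--\ref{as:er} with
\[
\rho_0=P\{S(0)=1\}=\rho,\qquad \rho_1=P\{S(1)=1\}=(1-v)\rho .
\]
The null hypothesis is the sharp null. The alternatives satisfy Assumption \ref{as:pi}, and the laws of $Y(0)$ and $Y(1)$ in the Naturally Infected are at least $\varepsilon$ apart in total variation. We compare the smallest sample sizes at which some test has level $0.05$ and has power $0.8$ at every alternative:
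\begin{itemize}
\item $N_{\rm marg}$, for tests that use only $(Z,Y)$;
\item $N_{\rm ER}$, for tests that use $(Z,S,Y)$;
\item $N_{\rm PI}$, for tests that use $(Z,S,Y)$ and need to hold their level only under Assumption \ref{as:pi}.
\end{itemize}

\begin{thm}\label{thm:size}
There is an $\varepsilon_0>0$, depending only on $v$, such that for all $k\ge2$, $\rho\in(0,1/2]$ and $\varepsilon\in(0,\varepsilon_0]$,
\begin{align*}
N_{\rm marg}&\asymp\frac{k^{1/2}}{\rho^2\varepsilon^2}+\frac{k^{2/3}}{\rho^{4/3}\varepsilon^{4/3}},\\
N_{\rm ER}&\asymp\frac{1}{\rho^2\varepsilon^2}+\frac{k^{1/2}}{\rho^{3/2}\varepsilon^2}+\frac{k^{2/3}}{\rho\,\varepsilon^{4/3}},\\
N_{\rm PI}&\asymp\frac{k^{1/2}}{\rho\,\varepsilon^2}+\frac{k^{2/3}}{\rho\,\varepsilon^{4/3}},
\end{align*}
with constants depending only on $v$. The rate $N_{\rm ER}$ is attained by a randomization test that depends only on $k$ and $n$. Its level is at most $0.05$ in finite samples under Assumption \ref{as:design} and the sharp null alone.
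\end{thm}

The test scores each category by the effect that principal ignorability suggests for it. It then compares scores between arms in a separate part of the trial (Supplement \ref{sec:upper}). Table \ref{tab:regimes} shows the three regimes. Up to about $1/\rho$ categories, not knowing the form of the effect costs only a constant factor. Between $1/\rho$ and $\rho^{-3}\varepsilon^{-4}$ categories, infection status reduces the marginal sample size by a factor of order $\rho^{-1/2}$. Beyond that, the level guarantee costs only a constant factor over assuming principal ignorability. In this last regime even a perfect exposure monitor, which reveals $S(0)$ for everyone, would not improve the order (Supplement \ref{sec:bench}).

\begin{table}[ht]
\centering
\caption{Orders of magnitude implied by Theorem \ref{thm:size}.}
\begin{tabular}{lcc}
\toprule
Number of categories & $N_{\rm ER}$ & Comparison\\
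\midrule
$k\le\rho^{-1}$ & $\rho^{-2}\varepsilon^{-2}$ & $N_{\rm ER}\asymp k^{-1/2}N_{\rm marg}$\\
$\rho^{-1}\le k\le\rho^{-3}\varepsilon^{-4}$ & $k^{1/2}\rho^{-3/2}\varepsilon^{-2}$ & $N_{\rm ER}\asymp\rho^{1/2}N_{\rm marg}$\\
$k\ge\rho^{-3}\varepsilon^{-4}$ & $k^{2/3}\rho^{-1}\varepsilon^{-4/3}$ & $N_{\rm ER}\asymp N_{\rm PI}$\\
\bottomrule
\end{tabular}
\label{tab:regimes}
\end{table}

\section{Discussion}

Principal ignorability can be used to justify a test or only to aim it. We have shown how much power the second use provides. The agreement between marginal and exclusion restriction analyses is unavoidable for a binary outcome without covariates, when the null hypothesis is compatible with the case data. It need not persist when infection risk varies or the outcome has more structure. Our results also show what cannot be recovered. For a fixed profile with finite $\kappa$, every valid test still needs a trial of order $\rho^{-2}$.

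Several limitations remain. The power guarantees require principal ignorability to be true, or in Theorem \ref{thm:attain} to fail by less than $\kappa$, although the level guarantees do not. The envelope is a limit for fixed profiles as infection becomes rare. The dense list of certificates and the constants in Theorem \ref{thm:size} were chosen to make the proofs general, and we have not studied performance at the sizes of actual trials. In applications one would choose the certificate from a working model. Inequality \eqref{eq:mean} and the proof of Theorem \ref{thm:attain}(a) apply to any certificate bounded by $\log n$ and chosen from the pilot. Finally, missed infections can invalidate the exclusion restriction, and we have not addressed them.

\appendix
\section*{Supplemental Material}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

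\section{Relationship to existing literature}\label{sec:related}

Under the exclusion restriction, the additive Naturally Infected effect is an instrumental variable estimand, and \eqref{eq:regime} is a rare-stratum analogue of weak instrument asymptotics \citep{staiger1997}. In the Gaussian linear model with one instrument, the Anderson--Rubin test is uniformly most powerful among unbiased tests \citep{moreira2009}. That model does not use the nonnegativity of the stratum densities. \citet{imbens1997} and \citet{cheng2009} used nonnegativity in estimation, and \citet{balke1997} and \citet{kitagawa2015} derived testable implications from it. \citet{joffe2003} and \citet{coussens2021} gained precision by weighting on predicted compliance, which is related to our first example. Recent sensitivity analyses for principal ignorability \citep{chen2026,park2026} concern sharp bounds on effects. We are not aware of an earlier nonparametric power envelope for a rare stratum, or of a test attaining one.

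We take from \citet{ji2023} the idea of learning Kantorovich dual variables on one part of a trial and evaluating them on another, so that validity follows from weak duality. Their aim is to reach the sharp identification bound. Ours is to maximize power when sampling noise from the Immune does not vanish, and the two aims lead to different certificates. Building a test from a closest pair of laws goes back to \citet{huber1973}; see also \citet{goldenshluger2015}. In family-based genetic studies, \citet{vansteen2005} used a possibly confounded association to select hypotheses for a robust test. Proposition \ref{prop:blind} is an instance of the limits on omnibus tests described by \citet{janssen2000}.

The rates for $N_{\rm marg}$ and $N_{\rm PI}$ follow by reduction from \citet{chan2014}. The new part of Theorem \ref{thm:size} is $N_{\rm ER}$. The closest work is that of \citet{gerber2023}, who test for a rare signal in a mixture using labelled samples from both components. Our statistic has the same inner-product form as theirs. Substituting mixing weight $\rho$ and $n\rho$ labelled observations into their lower bound already suggests the exponent $3/2$, while the same substitution in their upper bound gives the exponent $2$. Their setting has bounded densities and no confounded labels. We obtain matching bounds for arbitrary categorical laws in the trial setting. Our weights adapt the flattening method of \citet{diakonikolas2016}, and our lower bound uses the paired perturbations of \citet{paninski2008}.

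\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results on duality}

We use two standard theorems.

\emph{Kantorovich duality} \citep[Theorems 4.1 and 5.10]{villani2009}. Let $G$ and $G'$ be probability measures on a compact metric space. Let $\tilde c$ be lower semicontinuous, bounded below, and possibly infinite. The minimum of $\int\tilde c\,d\pi$ over couplings is attained. It equals the supremum of $\int a\,dG-\int b\,dG'$ over continuous $a,b$ with $a(w)-b(w')\le\tilde c(w,w')$.

\emph{The minimax theorem} \citep{sion1958}. Consider a function on a product of two convex subsets of topological vector spaces that is affine and continuous in each argument. If the first set is compact, the minimum over it and the supremum over the second set may be interchanged.

For a certificate $A$ and $h\in L^2(F)$, put
\[
\Lambda(A,h)=\int a\,dG-\int b_1\,dD-\int b_0h\,dF,\qquad m(A)=\Lambda(A,\delta).
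\]

\begin{lemma}\label{lem:dual}
\emph{(i)} A function $h\in L^2(F)$ belongs to $\mathcal H_0$ if and only if $\Lambda(A,h)\le0$ for all certificates $A$.

\emph{(ii)} If $\kappa<\infty$, some $h^*\in\mathcal H_0$ has $\|h^*-\delta\|=\kappa$, and $m(A)\le\kappa\|b_0\|$ for all $A$.

\emph{(iii)} If $0\le t<\kappa$, some $A_j$ satisfies $m(A_j)>t\|b_0\|$.
\end{lemma}

\begin{proof}
(i) Let $h\in\mathcal H_0$ with coupling $\pi$. Draw $\{V(0),V(1)\}$ from $\pi$, and set $S(1)=1$ with probability $dD/d(D+hF)$ evaluated at $V(1)$. This gives a law for the Naturally Infected with $\theta\le\theta_0$. Taking expectations in \eqref{eq:cert} with $s=S(1)$ gives $\Lambda(A,h)\le0$.

Conversely, suppose $\Lambda(A,h)\le0$ for all $A$. Adding any nonnegative continuous function to $b_0$ preserves \eqref{eq:cert}, so $hF$ is a nonnegative measure. Adding the same real constant to $a$, $b_0$ and $b_1$ also preserves \eqref{eq:cert}, so $D+hF$ has mass one. Apply Kantorovich duality with $\tilde c=c-\theta_0$ on $\{x=x'\}$ and $\tilde c=\infty$ elsewhere. Each dual pair $(a,b)$ gives a certificate $(a,b,b)$, so some coupling has $\int\tilde c\,d\pi\le0$. This coupling is concentrated on $\{x=x'\}$, which forces $\E_F(h\mid X)=\delta$. Hence $h\in\mathcal H_0$.

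(ii) By (i), $\mathcal H_0$ is closed and convex, so it has a nearest point $h^*$ to $\delta$. Then
\[
m(A)=\Lambda(A,h^*)+\int b_0(h^*-\delta)\,dF\le\kappa\|b_0\|.
\]

(iii) The full ball $K=\{h\in L^2(F):\|h-\delta\|\le t\}$ is weakly compact and does not meet $\mathcal H_0$. The function $h\mapsto\sup_A\Lambda(A,h)$ is weakly lower semicontinuous and, by (i), positive on $K$. Its minimum on $K$ is therefore positive. The certificates form a convex set, so the minimax theorem gives
\[
0<\sup_A\min_{h\in K}\Lambda(A,h)=\sup_A\{m(A)-t\|b_0\|\}.
\]
The last expression in braces is continuous in the supremum norm, and the $A_j$ are dense.
\end{proof}

\subsection{Proof of Theorem \ref{thm:envelope}}

If $\gamma=\kappa$, take $h=h^*$. Then $P_{\rho,h}$ is the observed law of a member of $H_0$, and the bound is $\alpha$.

Otherwise let $h=\delta+(\gamma/\kappa)(h^*-\delta)$, which lies in $\mathcal B_\gamma$. Put $e=h^*-h$, so that $\|e\|=\kappa-\gamma$ and $\E_F(e\mid X)=0$. Let $e'$ be a bounded function with $\E_F(e'\mid X)=0$. By truncating $e$ and recentering given $X$, we can take $e'$ arbitrarily close to $e$ in $L^2(F)$.

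For large $n$, define a law $P_n'\in H_0$ as follows. The Immune have $V(0)=V(1)$ with measure $(1-\rho r-\rho e'/2)F$. The Naturally Infected have mass $\rho$ and the law constructed from $h^*$ in Lemma \ref{lem:dual}(i). The observed likelihood ratio of $P_n'$ to $P_{\rho,h}$ is $1+u_n$, where
\[
u_n=\rho(1-S)\left\{Z\,\frac{e-e'/2}{1-\rho r+\rho h}-(1-Z)\,\frac{e'/2}{1-\rho r}\right\}.
\]
Both denominators are at least $1/2$. Under $P_{\rho,h}$ we have $\E u_n=0$. Dominated convergence gives
\[
n\E u_n^2\to\omega^2=\tfrac12\lambda\big(\|e-e'/2\|^2+\|e'/2\|^2\big)>0
\]
and $n\E\{u_n^2I(|u_n|>\eta)\}\to0$ for every $\eta>0$. Hence $\sum_iu_{n,i}$ converges in law to $N(0,\omega^2)$, while $\sum_iu_{n,i}^2\to\omega^2$ and $\max_i|u_{n,i}|\to0$ in probability. So the likelihood ratio $L_n$ of the whole trial converges in law to $e^W$, with $W\sim N(-\omega^2/2,\omega^2)$.

For any $K>0$ and any test,
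\[
\E_{n,h}\,\phi_n'\le K\,\E_{P_n'}\phi_n'+\E_{n,h}(1-KL_n)_+ .
\]
Choose $\log K=z_\alpha\omega-\omega^2/2$. Then $\E(1-Ke^W)_+=\Phi(\omega-z_\alpha)-K\alpha$. Validity gives $\limsup_n\E_{n,h}\,\phi_n'\le\Phi(\omega-z_\alpha)$. Letting $e'\to e$ gives $\omega\to\lambda^{1/2}(\kappa-\gamma)/2$. \qed

\subsection{Proof of Theorem \ref{thm:attain}(a)}

Condition on the pilot. Under $H_0$ the remaining scores are independent and identically distributed, with $|\zeta|\le\ell$ and, by \eqref{eq:mean}, $\E\zeta\le0$. Let $\tau^2=\Var\zeta$. By Chebyshev's inequality, $\overline{\zeta^2}\ge\tau^2-\ell^{-2}/2$ except with probability $4\ell^8/n_2$. On this event, rejection implies
\[
n_2^{1/2}(\bar\zeta-\E\zeta)>z_\alpha(\tau^2+\ell^{-2}/2)^{1/2}.
\]
If $\tau\ge\ell^{-2}$, the Berry--Esseen theorem bounds the probability of this inequality by $\alpha+O(\ell^3n^{-1/2})$. If $\tau<\ell^{-2}$, Chebyshev's inequality bounds it by $2/(z_\alpha\ell)^2$, which is below $\alpha$ for large $n$. These bounds do not depend on the law or on the pilot. \qed

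\subsection{Proof of Theorem \ref{thm:attain}(b)}

Write $s(A)^2=\|b_0\|^2+\ell^{-2}$. The joint law of $\hat m$ and $\hat s$ does not depend on $h$, because neither uses uninfected vaccine recipients.

\begin{lemma}\label{lem:pilot}
Under \eqref{eq:regime}, in probability,
\[
\max_{A\in\mathcal A_n}\frac{|\hat m(A)/\rho-m(A)|}{s(A)}\to0,\qquad
\max_{A\in\mathcal A_n}\left|\frac{\hat s(A)}{s(A)}-1\right|\to0 .
\]
\end{lemma}

\begin{proof}
We have $n_1\rho\asymp n^{1/4}$. Let $Q(B)=\int_B\delta\,dF_X$ and $U=(1-\rho r)F$, identifying a cell $B$ with $B\times\mathcal Y$. Cells with $F_X(B)=0$ are almost surely empty and can be ignored.

The $O(\ell)$ averages over infected participants in the definition of $\hat m$ have summands that are nonzero with probability at most $\rho$. Each is bounded by $2\ell$, or is bounded by $2$ and multiplied by $|\hat\beta_B|\le\ell$. Each therefore contributes an error of root mean square $O(\rho\ell n^{-1/8})$. Uniformly over $\mathcal A_n$,
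\[
\hat m(A)/\rho=\int a\,dG-\int b_1\,dD-\sum_BQ(B)\hat\beta_B+O_P(\ell^2n^{-1/8}).
\]

Let $\beta_B=\int_Bb_0\,dU/U(B)$. Whether or not the pilot has an uninfected placebo recipient in $B$,
\[
U(B)|\hat\beta_B-\beta_B|\le\Big|\hat P_0\{(1-S)I_Bb_0\}-\int_Bb_0\,dU\Big|+\ell\,\big|\hat P_0\{(1-S)I_B\}-U(B)\big| .
\]
The right side has expectation $O(\ell n^{-3/8})$. Also $Q(B)\le2\bar rU(B)$. Summing over at most $\ell^2$ pairs of certificates and cells, we may replace $\hat\beta_B$ by $\beta_B$ at a cost of $O_P(\ell^3n^{-3/8})$.

Next, $\beta_B=\E_F(b_0\mid X\in B)+O(\rho\ell)$ uniformly, and
\[
\sum_BQ(B)\,\E_F(b_0\mid X\in B)=\int b_0\delta_n\,dF,\qquad \delta_n=\E_F(\delta\mid\mathcal P_{\lfloor\ell\rfloor}).
\]
This differs from $\int b_0\delta\,dF$ by at most $s(A)\|\delta_n-\delta\|$, and $\|\delta_n-\delta\|\to0$ by martingale convergence. All the other errors are $o_P(1/\ell)$, and $s(A)\ge1/\ell$. This proves the first claim.

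For the second, $\max_A|\hat s(A)^2-s(A)^2|=O_P(\ell^3n^{-3/8})+O(\rho\ell^2)=o_P(\ell^{-2})$.
\end{proof}

Fix $t\in(0,\kappa)$. By Lemma \ref{lem:dual}(iii), some fixed $A_j$ belongs to $\mathcal A_n$ and satisfies $m(A_j)/s(A_j)>t$ for all large $n$. Lemma \ref{lem:pilot} and the definition of $\hat A$ then give $m(\hat A)/s(\hat A)\ge t-o_P(1)$.

From now on $m$, $s$ and $b_0$ refer to $\hat A$. If $\kappa=\infty$, we have shown that $m/s\to\infty$ in probability. If $\kappa<\infty$, Lemma \ref{lem:dual}(ii) gives $m\le\kappa\|b_0\|\le\kappa s$. Since $\kappa>0$, it follows that $m/s\to\kappa$ and $\|b_0\|/s\to1$ in probability.

Condition on the pilot. Uniformly over $h\in\mathcal B_\gamma$,
\[
\E\zeta=\tfrac12\rho\,\Lambda(\hat A,h)\ge\tfrac12\rho(m-\gamma s),\qquad
\E\zeta^2=\|b_0\|^2+O(\rho\ell^2),\qquad |\E\zeta|\le\rho\ell .
\]
The last two statements hold because the Naturally Infected have mass $\rho$. As $s\ge1/\ell$, Chebyshev's inequality gives $(\overline{\zeta^2}+\ell^{-2})/s^2\to1$ in probability. Also
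\[
n_2^{1/2}\,\E\zeta/s\ge\{\tfrac12\lambda^{1/2}+o(1)\}(m/s-\gamma),\qquad \Var\zeta/s^2\le1+o(1).
\]
If $\kappa=\infty$, the power tends to one by Chebyshev's inequality. If $\kappa<\infty$, then $\Var\zeta/s^2\to1$, and the Berry--Esseen error is $O(\ell^2n^{-1/2})$. The conditional power is thus at least $\Phi\{\lambda^{1/2}(\kappa-\gamma)/2-z_\alpha\}-o_P(1)$, uniformly in $h$. Averaging over the pilot completes the proof. \qed

\subsection{Proofs of Corollary \ref{cor:wald} and Proposition \ref{prop:blind}}

\begin{proof}[Proof of Corollary \ref{cor:wald}]
The score is bounded, has mean $\rho(\theta-\theta_0)/2$, and has variance $\sigma^2+O(\rho)$. The central limit theorem gives its power.

For admissible $h$, the measures $G$ and $D+hF$ have the same covariate marginal, so they have a coupling on $\{x=x'\}$. Every such coupling has additive effect $\theta-\int(y-\mu)(h-\delta)\,dF$. Thus $\mathcal H_0$ consists of the admissible $h$ with $\int(y-\mu)(h-\delta)\,dF\ge\theta-\theta_0$. By the Cauchy--Schwarz inequality, each of them has $\|h-\delta\|\ge(\theta-\theta_0)/\sigma$. Equality holds only for the function in \eqref{eq:tilt}, which is admissible exactly when it is nonnegative. Since a finite $\kappa$ is attained, the result follows from Theorem \ref{thm:attain}.
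\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:blind}]
Let $F$ be uniform, and let $e_1,\dots,e_J$ be orthonormal functions with mean zero and values $\pm1$. Profile $j$ has $G=(1+e_j/2)F$ and $D=F/2$, so $\kappa=1/2$.

Take a null law under which $Y$ is uniform in both arms. Relative to it, one observation of $(Z,Y)$ from profile $j$ with $h=\delta$ has likelihood ratio $1+(1-Z)\rho e_j(Y)/2$. For $n$ observations, the equal mixture over $j$ therefore has chi-square divergence
\[
\{(1+\rho^2/8)^n-1\}/J\to(e^{\lambda/8}-1)/J .
\]
For large $J$, the average power over $j$ is at most $\alpha+\eta$ for all large $n$. Some $j$ has power no greater than the average for infinitely many $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size}: upper bound for $N_{\rm ER}$}\label{sec:upper}

\emph{The test.} Let $\nu=n/800$. Divide participants into four consecutive blocks whose sizes are independent Poisson$(2\nu)$ variables. If the sizes total more than $n$, do not reject. This has probability at most $0.01$, so we analyze the test as if the supply of participants were unlimited.
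\begin{enumerate}
\item In block 1, let $M_z$ be the number infected in arm $z$. Set $\hat\rho_z=\min(M_z/\nu,1/2)$ and $\hat q=(\hat\rho_0-\hat\rho_1)_+/(1-\hat\rho_1)$.
\item In block 2, let $L_j$ be the number with $Y=j$. Set $b=1+\nu/k$ and $w_j=1/(b+L_j)$.
\item In block 3, consider those with $Y=j$. Let $C_j$ be the number of infected placebo recipients, minus the number of infected vaccine recipients, minus $\hat q$ times the number of uninfected vaccine recipients.
\item In block 4, compute $T=\sum_i(1-2Z_i)w_{Y_i}C_{Y_i}$. Recompute $T$ with independent fair signs in place of the $1-2Z_i$, and reject if the probability of a value at least as large as the observed one is at most $0.05$.
\end{enumerate}
Under the sharp null, the signs $1-2Z_i$ in block 4 are fair and independent given the other blocks and the outcomes $Y_i$. The level is therefore at most $0.05$. Let $R=\sum_i(w_{Y_i}C_{Y_i})^2$, summed over block 4. By Chebyshev's inequality, the test rejects whenever $T>0$ and $T^2\ge20R$.

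\emph{Notation under an alternative.} Let $c_{zj}=P(S=1,Y=j\mid Z=z)$, $p_{zj}=P(Y=j\mid Z=z)$ and $u_j=P(S=0,Y=j\mid Z=1)$. Put $\Delta=p_0-p_1$, $t=p_0+p_1$ and $q=(\rho_0-\rho_1)/(1-\rho_1)$. The exclusion restriction gives $\|\Delta\|_1\ge2\rho\varepsilon$. Together with principal ignorability, it implies that the uninfected have the same outcome law in both arms. Hence
\[
\Delta=c_0-c_1-qu .
\]
Categories with $t_j=0$ never occur, and we omit them from sums.

Let $e=\hat q-q$. The map defining $\hat q$ is 2-Lipschitz in each argument on $[0,1/2]^2$, and $\hat q\le\hat\rho_0$. Therefore
\begin{equation}\label{eq:qhat}
\nu\E e^2\le16\rho\le8,\qquad \E\hat q^2\le\rho .
\end{equation}
Let $d_j=b+\nu t_j$. Since $L_j$ is Poisson$(\nu t_j)$,
\begin{equation}\label{eq:weights}
\E(1/w_j)=d_j,\qquad \E w_j\le\frac1{\nu t_j},\qquad
\E w_j^2\le\min\Big\{\frac1{b^2},\frac2{(\nu t_j)^2}\Big\}\le\frac6{d_j^2}.
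\end{equation}
Here we used $w_j\le1/(L_j+1)$ and $w_j^2\le2/\{(L_j+1)(L_j+2)\}$. As $\sum_jd_j\le k+3\nu$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:signal}
\mathcal I:=\nu^2\sum_j\frac{\Delta_j^2}{d_j}\ge\frac{4\nu^2\rho^2\varepsilon^2}{k+3\nu}.
\end{equation}

\emph{Conditional moments.} Write $\E'$ and $\Var'$ for moments given blocks 1 and 2. Then $T=\sum_jw_jC_jB_j$, where $B_j$ is the placebo count minus the vaccine count of category $j$ in block 4. All the $C_j$ and $B_j$ are conditionally independent, with
\[
\E'C_j=\nu(\Delta_j-eu_j),\quad \Var'C_j=\nu\sigma_j,\quad \E'B_j=\nu\Delta_j,\quad \Var'B_j=\nu t_j,
\]
where $\sigma_j=c_{0j}+c_{1j}+\hat q^2u_j\le t_j$. We have $\E'R=\sum_jw_j^2\nu t_j\,\E'C_j^2$ and $\Var'T=\E'R+\sum_jw_j^2\nu^3\sigma_j\Delta_j^2$. Both are at most
\[
W=\sum_jw_j^2\big\{\nu^3t_j(3\Delta_j^2+2e^2u_j^2)+\nu^2\sigma_jt_j\big\}.
\]
Now use \eqref{eq:qhat}, \eqref{eq:weights}, the independence of blocks 1 and 2, and the bounds $\sum_ju_j^2/t_j\le1$ and $\E\sum_j\sigma_j\le3\rho$. They give
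\begin{equation}\label{eq:noise}
\E W\le18\,\mathcal I+96+\frac{18\rho\nu}{b}=18\,\mathcal I+96+\frac{18\rho\nu k}{k+\nu}.
\end{equation}

For the mean, put $J=\nu^2\sum_jw_j\Delta_j^2$ and $J'=\nu^2e^2\sum_jw_ju_j^2$. Then $\E'T\ge J-(JJ')^{1/2}$ and $\E J'\le8$. The Cauchy--Schwarz inequality also gives $J\ge\mathcal I^2/J''$, where $J''=\nu^2\sum_j\Delta_j^2/(w_jd_j^2)$ has expectation $\mathcal I$.

\emph{Power.} By Markov's inequality, with probability at least $0.97$ we have
\[
J\ge\mathcal I/100,\qquad J'\le800,\qquad W\le100\,\E W .
\]
If $\mathcal I$ exceeds a large constant, then $\E'T\ge\mathcal I/200$ on this event. Suppose also that $\mathcal I^2/\E W$ exceeds a large constant. The Chebyshev and Markov inequalities then show that $T>0$ and $T^2\ge20R$ with conditional probability at least $0.95$. The power is then above $0.8$.

By \eqref{eq:signal} and \eqref{eq:noise}, both conditions hold if, for a large constant $K$,
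\[
\nu^2\rho^2\varepsilon^2\ge K(k+\nu),\qquad \nu^3\rho^3\varepsilon^4\ge Kk(k+\nu).
\]
These inequalities hold when $\nu$ is a sufficiently large multiple of the stated rate for $N_{\rm ER}$. \qed

\subsection{Proof of Theorem \ref{thm:size}: the first two lower bounds for $N_{\rm ER}$}

Let $K=\lfloor k/2\rfloor$, and use $2K$ categories labelled by a pair $j\le K$ and a sign. Let $f$ be uniform on them, and let $\eta=2\varepsilon/v$, which is at most $1/2$ if $\varepsilon_0\le v/4$. For $\xi\in\{-1,1\}^K$, define $g_\xi(j,\pm)=(1\pm\xi_j\eta)/(2K)$.

The Immune and the Doomed have $Y(0)=Y(1)\sim f$, and the Protected have $Y(0)\sim g_\xi$. Under the null law the Protected have $Y(1)=Y(0)$. Under the alternative they have $Y(1)\sim f$. The alternative satisfies principal ignorability and has effect $v\eta/2=\varepsilon$.

Let $\mathsf N$ and $\mathsf A$ be the null and alternative laws of the trial, averaged over uniform $\xi$. A test with level $0.05$ and power $0.8$ forces $\TV(\mathsf N,\mathsf A)\ge0.75$. By Pinsker's inequality, $\KL(\mathsf N\|\mathsf A)>1$.

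Condition on every participant's $Z$, $S$ and pair. These have the same law in all cases, and the pair is uniform and independent of $(Z,S)$. Given $\xi$, the signs are then independent. Within pair $j$ their means are as follows:
\begin{itemize}
\item for infected placebo recipients, $\xi_j\eta_1$ under both hypotheses, where $\eta_1=v\eta\le\eta$;
\item for uninfected vaccine recipients, $\xi_j\eta_2$ under the null and zero under the alternative, where $\eta_2=q\eta\le\rho\eta$ and $q=(\rho_0-\rho_1)/(1-\rho_1)$;
\item for everyone else, zero.
\end{itemize}
Convexity of relative entropy gives $\KL(\mathsf N\|\mathsf A)\le n\eta_2^2$. Hence $n\ge(\rho\eta)^{-2}$, which is the first lower bound.

For the second, note that both conditional mixtures are products over pairs. Consider a pair with $M$ infected placebo recipients and $N$ uninfected vaccine recipients. Let $\pi_\pm$ be the laws of the first $M$ signs given $\xi_j=\pm1$. The posterior mean of $\xi_j$ given those signs is $\bar\xi=(\pi_+-\pi_-)/(\pi_++\pi_-)$, and
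\[
\E\bar\xi^2=\frac12\sum\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le\sum(\pi_+^{1/2}-\pi_-^{1/2})^2
=2\{1-(1-\eta_1^2)^{M/2}\}\le2M\eta_1^2 .
\]
Those signs have the same law under both hypotheses. Let $\xi_j$ and $\xi_j'$ be conditionally independent draws from the posterior, and put $x=\eta_2^2$. The chi-square divergence for the pair satisfies
\[
1+\chi^2=\E(1+\xi_j\xi_j'x)^N=\sum_{i\text{ even}}\binom Nix^i+\E\bar\xi^2\sum_{i\text{ odd}}\binom Nix^i .
\]
The odd sum is at most $Nx$ times the even sum, term by term. The even sum is at most $\exp\{\binom N2x^2\}$, because $\binom N{2i}\le\binom N2^i/i!$. The relative entropy for the pair is therefore at most
\[
\log(1+\chi^2)\le\binom N2\eta_2^4+2MN\eta_1^2\eta_2^2 .
\]
Multinomial sampling gives $\E\binom N2\le n^2/(8K^2)$ and $\E(MN)\le n^2\rho/(4K^2)$. Summing over the $K$ pairs,
\[
1<\KL(\mathsf N\|\mathsf A)\le\frac{n^2\eta_2^4}{8K}+\frac{n^2\rho\,\eta_1^2\eta_2^2}{2K}\le\frac{n^2\rho^3\eta^4}{K}.
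\]
Hence $n\ge K^{1/2}\rho^{-3/2}\eta^{-2}$. \qed

\subsection{Proof of Theorem \ref{thm:size}: the remaining bounds}\label{sec:bench}

Write $\Gamma(\eta)=k^{1/2}\eta^{-2}+k^{2/3}\eta^{-4/3}$. We use Theorem 1 of \citet{chan2014}, which concerns two unknown laws $g,g'$ on $k$ points. To distinguish $g=g'$ from $\TV(g,g')\ge\eta$ with error probabilities at most $1/3$, $O\{\Gamma(\eta)\}$ draws from each suffice. For $\eta$ below an absolute constant, this order is also necessary. Repetition reduces the errors to any fixed positive level.

\emph{Upper bound for $N_{\rm marg}$.} The outcome laws in the two arms are equal under the null. Under an alternative they are at least $\rho\varepsilon$ apart. So $O\{\Gamma(\rho\varepsilon)\}$ participants suffice.

\emph{Upper bound for $N_{\rm PI}$.} Infected placebo recipients are draws from the law of $Y(0)$ in the Naturally Infected. Under principal ignorability, we can also draw from the law of $Y(1)$ in that stratum. Take a new infected vaccine recipient with probability $1-v$, and a new uninfected vaccine recipient otherwise. A trial of size $O\{\Gamma(\varepsilon)/\rho\}$ supplies enough of both kinds of draw with probability at least $0.99$. If it does not, we do not reject.

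\emph{Lower bound for $N_{\rm PI}$.} Given $g$ and $g'$, simulate a trial in which the Immune and the Protected have $Y(0)=Y(1)$ uniform. The Doomed have $Y(0)\sim g$ and $Y(1)\sim g'$, coupled to be equal if $g=g'$. This law satisfies Assumptions \ref{as:design}--\ref{as:pi}, and its effect is $(1-v)\TV(g,g')$. Only the Doomed require draws from $g$ or $g'$, and with probability at least $0.95$ there are at most $20n\rho$ of them. A successful test for the trial thus distinguishes $g=g'$ from $\TV(g,g')\ge\varepsilon/(1-v)$ using $20n\rho$ draws from each. This gives $N_{\rm PI}\gtrsim\Gamma(\varepsilon)/\rho$.

Since $N_{\rm ER}\ge N_{\rm PI}$, it also gives the third lower bound for $N_{\rm ER}$. The simulation can reveal every participant's stratum, so the bound continues to hold when $S(0)$ is observed for everyone.

\emph{Lower bound for $N_{\rm marg}$.} Suppose $\rho\varepsilon\le\TV(g,g')\le\rho_1$. Put $f=\min(g,g')/\{1-\TV(g,g')\}$, so that $(1-\rho_1)f\le\min(g,g')$. Let the Immune and the Protected have $Y(0)=Y(1)\sim f$. Let the Doomed have
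\[
Y(0)\sim\{g-(1-\rho_1)f\}/\rho_1,\qquad Y(1)\sim\{g'-(1-\rho_1)f\}/\rho_1 .
\]
This is an alternative whose arms have outcome laws $g$ and $g'$. Every pair with $g=g'$ arises from a null law. So a successful marginal test distinguishes $g=g'$ from $\rho\varepsilon\le\TV(g,g')\le\rho_1$.

Combine it with a test for $\TV(g,g')\ge\rho_1$ that has errors at most $0.05$, and reject if either test rejects. The combined test detects every $\TV(g,g')\ge\rho\varepsilon$ with errors below $1/3$. For absolute constants $K_1,K_2>0$ and $\varepsilon\le1-v$, it follows that
\[
K_1\Gamma(\rho\varepsilon)\le N_{\rm marg}+K_2\Gamma(\rho_1)\le N_{\rm marg}+K_2\{\varepsilon/(1-v)\}^{4/3}\,\Gamma(\rho\varepsilon).
\]
Choosing $\varepsilon_0$ small enough, depending only on $v$, gives $N_{\rm marg}\ge K_1\Gamma(\rho\varepsilon)/2$. \qed

\begin{thebibliography}{99}

\bibitem[Balke and Pearl(1997)]{balke1997}
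Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association}, 92:1171--1176.

\bibitem[Chan et~al.(2014)]{chan2014}
Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. In \emph{ACM-SIAM Symposium on Discrete Algorithms}. arXiv:1308.3946.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, X., Harhay, M.~O., and Li, F. (2026). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

\bibitem[Cheng et~al.(2009)]{cheng2009}
Cheng, J., Small, D.~S., Tan, Z., and Ten~Have, T.~R. (2009). Efficient nonparametric estimation of causal effects in randomized trials with noncompliance. \emph{Biometrika}, 96:19--36.

\bibitem[Codi et~al.(2026)]{codi2026}
Codi, A., Rogawski~McQuade, E., Nabi, R., Stensrud, M., Choi, K., and Benkeser, D. (2026). Causal vaccine effects on post-infection outcomes in the Naturally Infected. arXiv:2604.00133.

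\bibitem[Coussens and Spiess(2021)]{coussens2021}
Coussens, S. and Spiess, J. (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.

\bibitem[Diakonikolas and Kane(2016)]{diakonikolas2016}
Diakonikolas, I. and Kane, D.~M. (2016). A new approach for testing properties of discrete distributions. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Gerber et~al.(2023)]{gerber2023}
Gerber, P.~R., Jiang, T., Polyanskiy, Y., and Sun, R. (2023). Kernel-based tests for likelihood-free hypothesis testing. In \emph{Advances in Neural Information Processing Systems}. arXiv:2308.09043.

\bibitem[Goldenshluger et~al.(2015)]{goldenshluger2015}
Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \emph{Electronic Journal of Statistics}, 9:1645--1712.

\bibitem[Huber and Strassen(1973)]{huber1973}
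Huber, P.~J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Annals of Statistics}, 1:251--263.

\bibitem[Hudgens and Halloran(2006)]{hudgens2006}
Hudgens, M.~G. and Halloran, M.~E. (2006). Causal vaccine effects on binary postinfection outcomes. \emph{Journal of the American Statistical Association}, 101:51--64.

\bibitem[Imbens and Rubin(1997)]{imbens1997}
Imbens, G.~W. and Rubin, D.~B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies}, 64:555--574.

\bibitem[Janssen(2000)]{janssen2000}
Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Annals of Statistics}, 28:239--253.

\bibitem[Ji et~al.(2023)]{ji2023}
Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, revised 2026.

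\bibitem[Joffe and Brensinger(2003)]{joffe2003}
Joffe, M.~M. and Brensinger, C. (2003). Weighting in instrumental variables and G-estimation. \emph{Statistics in Medicine}, 22:1285--1303.

\bibitem[Kitagawa(2015)]{kitagawa2015}
Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica}, 83:2043--2063.

\bibitem[Moreira(2009)]{moreira2009}
Moreira, M.~J. (2009). Tests with correct size when instruments can be arbitrarily weak. \emph{Journal of Econometrics}, 152:131--140.

\bibitem[Paninski(2008)]{paninski2008}
Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54:4750--4755.

\bibitem[Park et~al.(2026)]{park2026}
Park, S., Lu, W., and Yang, S. (2026). Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585.

\bibitem[Sion(1958)]{sion1958}
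Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176.

\bibitem[Staiger and Stock(1997)]{staiger1997}
Staiger, D. and Stock, J.~H. (1997). Instrumental variables regression with weak instruments. \emph{Econometrica}, 65:557--586.

\bibitem[Van~Steen et~al.(2005)]{vansteen2005}
Van~Steen, K. et~al. (2005). Genomic screening and replication using the same data set in family-based association testing. \emph{Nature Genetics}, 37:683--691.

\bibitem[Villani(2009)]{villani2009}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\end{document}
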